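\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\No}{N_{\mathrm{o}}}
\newcommand{\Ns}{N_{\mathrm{orbit}}^{\mathrm{single}}}
\newcommand{\Nb}{N_{\mathrm{orbit}}^{\mathrm{batch}}}
\newcommand{\Nf}{N_{\mathrm{orbit}}^{\mathrm{full}}}
\DeclareMathOperator{\dist}{dist}

\title{The Evaluation Game at Every Generalization Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trainer who sees an auditor's queries can patch them by data augmentation. The Evaluation Game of Wang, Garcia Bourr\'ee, Kermarrec and Corruble measures how many rounds this takes. For cyclic translation groups on the circle, they bound the covering times of budget-limited trainers when the generalization range $\varepsilon$ is very small or very large, and leave the intermediate regime open. We determine the phase diagram for all $\varepsilon$ and all group orders. For batch augmentation, one explicit formula is always within three rounds of the optimum. For single augmentation, we find the exact value when a ball contains at most one evaluator query. Otherwise we find it to within one round or, up to rounding, within a factor of at most $3/2$. In every regime the two times have order $\Gamma+\log\mathcal N$ and $\Gamma+\mathcal N$, where $\Gamma$ is the time needed with an unlimited budget and $\mathcal N$ is the covering number of the evaluator's orbit. After a slight enlargement of $\varepsilon$, which cannot be avoided, these laws extend to arbitrary query sequences on groups with a bi-invariant doubling metric. This includes higher-dimensional tori, non-abelian groups and generators of infinite order.
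\end{abstract}

\section{Introduction}
Every jailbreak that an auditor sends to a language model can become training data for the next version of that model. The trainer can also transform the prompt and train on its variants. An audit therefore stays informative only until the trainer has covered everything the auditor is able to generate.

Wang et al.~\cite{wang} formalize this as a game in which each player builds queries with a group of transformations, and training on a query protects an $\varepsilon$-ball around it. Their main theoretical result is a phase diagram for translation groups of orders $p$ and $q$ on the circle. It has a sub-critical regime $\varepsilon\le\varepsilon^\star$ and a saturation regime $\varepsilon>\varepsilon_{\mathrm{sat}}$. Between the thresholds, they leave open the covering times of the two budget-limited trainers, called single and batch. This range is large: for coprime $p$ and $q$, the ratio of the thresholds is $\lfloor p/2\rfloor$.

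The difficulty is one of scheduling. Some orbit points cannot be covered until a suitable query has arrived. A single trainer has one augmentation per round to divide among such points. A batch trainer must choose translations that serve early and late queries at once. We address both problems, with the following results.

1) \textbf{Batch augmentation to within three rounds.} Theorem~\ref{thm:batch} gives one formula for all $(\varepsilon,p,q)$, and the exact value in the sub-critical regime. Previously the order of magnitude was known in the sub-critical regime, and an upper bound was known in saturation for $q\le p$.

2) \textbf{Single augmentation in every regime.} Theorem~\ref{thm:single} is exact whenever a ball contains at most one orbit point. For $q\ge p$ this includes the whole intermediate regime. In the other cases its bounds differ by one round, or by a factor of at most $3/2$ up to rounding. The earlier bounds in saturation differ by a factor of $20$.

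3) \textbf{A power law between the thresholds.} For prime $p$ and most residues $q$ modulo $p$, the evaluator's first covered query comes after about $1/(q\varepsilon)$ rounds (Corollary~\ref{cor:typical}).

4) \textbf{General groups and evaluators.} Theorem~\ref{thm:general} extends the covering laws, with a slack in $\varepsilon$, to higher-dimensional tori, non-abelian groups and infinite-order generators. These are the three settings listed as untreated in~\cite{wang}.

\section{Background and related work}
\textbf{Dynamic evaluation.}
Blum and Hardt~\cite{blum} study leaderboards that are queried adaptively, and Shirali et al.~\cite{shirali} study benchmarks that alternate data collection with model fitting. The closest work is~\cite{wang}, from which we take the model. We use its descriptions of the first-neutralisation time and the full-augmentation time in terms of a shift set, which hold for every $\varepsilon$. We also reuse its ideas of dyadic batch shifts and of thinning the trainer's group in saturation. We know of no later analysis of the game.

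\textbf{Return times of rotations.}
A circle rotation has at most three return times to an interval. This is Slater's theorem~\cite{slater}; see~\cite{ab} for a survey. Lemma~\ref{lem:slater} is its discrete form, which we reprove to fix conventions. The $\No$ and $\Nf$ columns of our table follow directly from it and~\cite{wang}. Our contribution to the table is the other two columns.

\textbf{Covering and scheduling.}
Bollob\'as et al.~\cite{bjr} study coverings of a group by translates of a set. Babai and Erd\H{o}s~\cite{be} show that short sequences can represent a whole finite group by their subproducts. In those problems all group elements are available from the start. Arrival times turn single strategies into parking functions~\cite{kw}, and one of our constructions uses the cycle lemma of Dvoretzky and Motzkin~\cite{dm}. The proof of Theorem~\ref{thm:general} is a metric version of the cube-doubling argument of Babai and Szemer\'edi~\cite{bs}.

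\section{Framework: evaluation games}
We recall the model of~\cite{wang}. Groups $G_{\mathrm{eval}}$ and $H_{\mathrm{train}}$ act on a metric space $X$. In round $n=0,1,\ldots$, the evaluator E sends a query $x_n$ from its orbit $\Omega_E$. The trainer T starts with the dataset $D_0=\emptyset$. It absorbs the query, forming $D_n'=D_n\cup\{x_n\}$, and then augments according to its budget.

\textbf{Single-augmentation.} $D_{n+1}=D_n'\cup\{h_n\cdot y\}$ for one $h_n\in H_{\mathrm{train}}$ and one $y\in D_n'$.

\textbf{Batch-augmentation.} $D_{n+1}=D_n'\cup h_n\cdot C$ for one $h_n\in H_{\mathrm{train}}$ and a subset $C\subseteq D_n'$.

\textbf{Full-augmentation.} $D_{n+1}=H_{\mathrm{train}}\cdot D_n'$.

A datum \emph{covers} the points at distance less than $\varepsilon$ from it. For each budget $\bullet$, the \emph{orbit-covering time} $N^\bullet_{\mathrm{orbit}}$ is the least $n$ for which T can make $D_n$ cover $\Omega_E$. The \emph{first-neutralisation time} $\No$ is the least $n$ for which T can make $D_n$ cover $x_n$.

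Logarithms are in base $2$, with $\log 0=-\infty$. We write $y_+=\max(y,0)$. Intervals such as $[0,p)$ denote sets of integers.

\section{Theoretical analysis on the circle}
\textbf{Set up.} Let $G_{\mathrm{eval}}=\langle1/p\rangle$ and $H_{\mathrm{train}}=\langle1/q\rangle$ act on $\mathbb R/\Zz$, and let E play the cyclic walk $x_n=n/p$. We assume $p,q\ge2$ and $0<\varepsilon\le1/2$. (For $q=1$ the three budgets coincide, and for $\varepsilon>1/2$ one datum covers the circle.) Put
\[
g=\gcd(p,q),\qquad s=p/g,\qquad t=q/g,\qquad L=gst,
\]
\[
R=\lceil\varepsilon L\rceil-1,\qquad W=2R+1,\qquad \omega=W/t,\qquad Q=\lceil\omega\rceil .
\]
The game takes place on a grid of $L$ points, and a ball centered on the grid contains $W\le L$ of them. Such a ball contains $\omega$ orbit points on average and $Q$ at most, so $Q$ is the packing factor of~\cite{wang}. The thresholds are $\varepsilon^\star=1/L$ and $\varepsilon_{\mathrm{sat}}=\lfloor s/2\rfloor/L$. Thus the sub-critical regime is $W=1$, the intermediate regime is $1<W<s$, and saturation is $W\ge s$. We also distinguish \emph{narrow} balls ($W\le t$, that is, $Q=1$) from \emph{wide} balls ($W>t$).

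The \emph{shift set} consists of the evaluator steps that T can imitate to within $\varepsilon$:
\[
S=\{m\in\Zz:\ mt\equiv e\ (\mathrm{mod}\ s)\text{ for some }e\in[-R,R]\}.
\]
For $m\in S$, let the \emph{gap} $\gamma(m)$ be the distance to the next element of $S$. Set
\[
\Gamma=\max_{m\in S}\gamma(m),\qquad M_\rho=\#\{m\in S\cap[0,p):\gamma(m)\ge\rho\}.
\]
Wang et al.~\cite[Appendix A]{wang} prove that $\No=\gamma(0)$ under all three budgets and that $\Nf=\Gamma$. In particular, every orbit-covering time is at least $\Gamma$.

\begin{theorem}[batch covering time]\label{thm:batch}
Let
\[
\Phi=\max_{1\le\rho\le\Gamma}\bigl(\rho+\log\min\{M_\rho,\ q,\ L/W\}\bigr).
\]
Then $|\Nb-\Phi|<3$ in every regime. In the sub-critical regime,
\[
\Nb=\bigl\lceil\log\bigl(1+(2^s-1)\lceil g/2\rceil\bigr)\bigr\rceil .
\]
\end{theorem}

The formula has a simple reading for narrow balls. A gap of length at least $\rho$ contains a point that cannot be covered until $\rho$ queries have arrived. There are $M_\rho$ such gaps, and reaching all of them takes about $\log M_\rho$ further doublings.

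\begin{theorem}[single covering time]\label{thm:single}
\leavevmode
\begin{enumerate}
\item[(a)] If $\omega\le1$, then $\Ns=\max\{\lceil p/2\rceil,\Gamma\}$.
\item[(b)] If $\omega>1$ and $\omega\ge q-1$, then $\Ns\in\{\nu-1,\nu\}$, where
\[
\nu=\min\Bigl\{n\ge1:\ q-1+\Bigl(\frac pq-n\Bigr)_{+}\Bigl\lceil\frac{q-1}{n}\Bigr\rceil\le\omega\Bigr\}.
\]
\item[(c)] If $1<\omega<q-1$, then
\[
\Bigl\lfloor\frac{p+1}{\lceil\omega\rceil+1}\Bigr\rfloor\le\Ns\le\Bigl\lceil\frac{p}{\lfloor\omega\rfloor+1}\Bigr\rceil .
\]
\end{enumerate}
\end{theorem}

In (c), the bounds differ by at most one round when $\omega$ is an integer. Otherwise their ratio is $1+1/Q\le3/2$, up to rounding.

\begin{coro}[Uniform covering laws]\label{cor:laws}
With absolute implied constants,
\[
\Ns=\Theta(\Gamma+p/Q),\qquad \Nb=\Theta\bigl(\Gamma+\log(p/Q)\bigr).
\]
\end{coro}

\textbf{Phase-diagram table.} In the intermediate regime, four integers make these quantities explicit. Let $a$ and $b$ be the least positive integers such that
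\[
\delta_a:=(at\bmod s)<W,\qquad \delta_b:=(-bt\bmod s)<W .
\]
They correspond to one-sided best approximations of $t/s=q/p$. By Lemma~\ref{lem:slater},
\begin{equation}\label{eq:gaps}
\No=\begin{cases}a&\text{if }\delta_a\le R,\\ b&\text{if }\delta_b\le R,\\ a+b&\text{otherwise,}\end{cases}
\qquad
\Gamma=\begin{cases}\max(a,b)&\text{if }\delta_a+\delta_b=W,\\ a+b&\text{otherwise.}\end{cases}
\end{equation}
For narrow balls with $a\le b$ (exchange the letters if $a>b$), the same lemma gives
\begin{equation}\label{eq:phi}
\Phi=\log g+\max\bigl\{a+\log W,\ \ b+\log\delta_a,\ \ a+b+\log(\delta_a+\delta_b-W)\bigr\}.
\end{equation}

\begin{table}[ht]
\centering\small
\caption{The phase diagram. The sign $\approx$ means an error of less than three rounds.}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llcccc@{}}
\toprule
Regime & Condition & $\No$ & $\Ns$ & $\Nb$ & $\Nf=\Gamma$\\
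\midrule
Sub-critical & $W=1$ & $s$ & $\max\{\lceil p/2\rceil,s\}$ & exact, Thm.~\ref{thm:batch} & $s$\\
Intermediate, narrow & $1<W<s$, $W\le t$ & \eqref{eq:gaps} & $\max\{\lceil p/2\rceil,\Gamma\}$ & $\approx$ \eqref{eq:phi} & \eqref{eq:gaps}\\
Intermediate, wide & $t<W<s$ & \eqref{eq:gaps} & Thm.~\ref{thm:single}(b,c) & $\approx\Gamma+\log q$ & $1+\lceil\frac{s-W}{t}\rceil$\\
Saturation, narrow & $s\le W\le t$ & $1$ & $\lceil p/2\rceil$ & $\approx\log(2p)$ & $1$\\
Saturation, wide & $W\ge s$, $W>t$ & $1$ & Thm.~\ref{thm:single}(b,c) & $\approx\log(2L/W)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Example.} Take $p=89$ and $q=144$. At $\varepsilon=\varepsilon^\star$, all four times equal $89$. At $\varepsilon=6\varepsilon^\star$ we have $W=11$, $(a,\delta_a)=(5,8)$ and $(b,\delta_b)=(8,5)$. Hence $\No=8$, $\Nf=13$, $\Ns=45$ and $\Phi=14$. The strategy of Lemma~\ref{lem:nested} takes $14$ rounds, so $\Nb$ is $13$ or $14$.

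\textbf{Typical parameters.} Although \eqref{eq:gaps} is sensitive to arithmetic, its usual size is $s/W$, which is about $1/(2q\varepsilon)$.

\begin{coro}[Power law]\label{cor:typical}
Fix a prime $p$, an odd $W$ with $1<W<p$, and $K\ge4$. For all but at most $9p/K$ nonzero residues $q$ modulo $p$,
\[
\frac{p}{KW}<\No\le\Nf\le\frac{Kp}{W}.
\]
\end{coro}

\textbf{Conclusion.} Up to constants, the trainer pays two separate costs. It waits $\Gamma$ rounds for suitable queries, and it spends $p/Q$ or $\log(p/Q)$ rounds copying them around the orbit. For typical groups, the waiting cost decays like $1/\varepsilon$ between the two thresholds.

\section{Theoretical analysis beyond the circle}
\textbf{Set up.} Let $X$ be a group with a bi-invariant metric. Suppose that, for some $d\ge1$ and all $r>0$, every open ball of radius $2r$ is covered by at most $2^d$ open balls of radius $r$. Flat tori are examples, as are compact Lie groups with a bi-invariant Riemannian metric.

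Let $G_{\mathrm{eval}}$ and $H_{\mathrm{train}}$ be arbitrary subgroups, acting by right and left multiplication respectively. The evaluator sends any sequence $x_0,x_1,\ldots$ in $\Omega_E=x_0G_{\mathrm{eval}}$. Write $\Gamma=\Nf(\varepsilon)$ for this sequence, and let $\mathcal N$ be the least number of open $\varepsilon$-balls that cover $\Omega_E$. We assume that both are finite.

\begin{theorem}[General covering laws]\label{thm:general}
We have $\Ns(\varepsilon)\ge\max\{\Gamma,\mathcal N/2\}$ and $\Nb(\varepsilon)\ge\max\{\Gamma,\log\mathcal N-1\}$. For every $0<\eta\le1$,
\begin{align*}
\Ns((1+\eta)\varepsilon)&\le\Gamma+(4/\eta)^d\mathcal N,\\
\Nb((1+\eta)\varepsilon)&\le\Gamma+4\log\mathcal N+4d\log(8d/\eta)+2 .
\end{align*}
The strategies that give the upper bounds need no knowledge of future queries.
\end{theorem}

Remark~\ref{rem:slack} shows that the enlargement of $\varepsilon$ is necessary already on the two-dimensional torus.

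\section{Limitations and broader impacts}
\textbf{Limitations.} We do not determine the batch time exactly above $\varepsilon^\star$. For bounded non-integer $\omega$ in Theorem~\ref{thm:single}(c), we do not determine the leading constant of the single time. The sharp formulas concern the cyclic walk, and Theorem~\ref{thm:general} uses the fact that the two actions commute. We report no experiments.

\textbf{Broader impacts.} Our strategies show how a trainer could pass an audit by local patching. Within the model, they also tell auditors that enlarging a benchmark's covering number buys only logarithmically many rounds against a batch trainer. A longer-lived audit needs a large $\Gamma$, that is, orbit points which stay far from all of the trainer's transforms of earlier queries.

\section{Conclusion}
We have determined the order of the covering times of the circle translation game for all parameters, including the intermediate regime left open in~\cite{wang}. For batch augmentation the error is less than three rounds. The division into a waiting cost and a copying cost persists, with a slack in the radius, on general doubling groups. A natural next question is how much an evaluator can gain by randomizing its queries.

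\begin{thebibliography}{10}
\bibitem{ab} P. Alessandri and V. Berth\'e. Three distance theorems and combinatorics on words. \emph{Enseign. Math.} 44, 1998.
\bibitem{be} L. Babai and P. Erd\H{o}s. Representation of group elements as short products. \emph{Ann. Discrete Math.} 12, 1982.
\bibitem{bs} L. Babai and E. Szemer\'edi. On the complexity of matrix group problems I. \emph{FOCS}, 1984.
\bibitem{blum} A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{bjr} B. Bollob\'as, S. Janson and O. Riordan. On covering by translates of a set. arXiv:0910.3815, 2009.
\bibitem{dm} A. Dvoretzky and T. Motzkin. A problem of arrangements. \emph{Duke Math. J.} 14, 1947.
\bibitem{kw} A. G. Konheim and B. Weiss. An occupancy discipline and applications. \emph{SIAM J. Appl. Math.} 14, 1966.
\bibitem{shirali} A. Shirali, R. Abebe and M. Hardt. A theory of dynamic benchmarks. \emph{ICLR}, 2023.
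\bibitem{slater} N. B. Slater. Gaps and steps for the sequence $n\theta$ mod $1$. \emph{Proc. Cambridge Philos. Soc.} 63, 1967.
\bibitem{wang} P. Wang, J. Garcia Bourr\'ee, A.-M. Kermarrec and V. Corruble. The Evaluation Game: Beyond Static LLM Benchmarking. arXiv:2605.19377, 2026.
\end{thebibliography}

\appendix
\section{Theory Appendix}
\subsection{Circle phase diagram: proofs}
Section~\ref{app:prelim} fixes coordinates, and Section~\ref{app:full} describes the gaps of $S$. Sections~\ref{app:batch} and~\ref{app:single} prove Theorems~\ref{thm:batch} and~\ref{thm:single}. Section~\ref{app:laws} deduces Corollary~\ref{cor:laws}.

\subsubsection{Preliminaries}\label{app:prelim}
Multiply all positions by $L$, so that the game takes place in $\Zz/L\Zz$. The orbit point with index $x\in\Zz/p\Zz$ sits at $xt$, and $H_{\mathrm{train}}$ consists of the multiples of $s$. The multiples of $st$ form a subgroup $H_g\le H_{\mathrm{train}}$ of order $g$. Note that $\gcd(s,t)=1$ and $L=pt=qs$. Write $\sigma=p/q=s/t$.

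By induction on $n$, every datum in $D_n$ equals $kt+js$ for some $0\le k<n$ and $j\in\Zz$. We denote this datum by $(k,j)$ and call $k$ its \emph{seed}. Define the \emph{blocks}
\[
I_j=\{x\in\Zz:|xt-js|\le R\}=[\alpha_j,\beta_j],\qquad
\alpha_j=\Bigl\lceil\frac{js-R}{t}\Bigr\rceil,\quad \beta_j=\Bigl\lfloor\frac{js+R}{t}\Bigr\rfloor .
\]

\begin{lemma}[Blocks]\label{lem:blocks}
The datum $(k,j)$ covers exactly the orbit points with indices in $I_j+k$ modulo $p$. Moreover $S=\bigcup_jI_j$, $I_{j+q}=I_j+p$, and
\[
\lfloor\omega\rfloor\le|I_j|\le\lceil\omega\rceil,\qquad
\lfloor i\sigma\rfloor\le\alpha_{j+i}-\alpha_j\le\lceil i\sigma\rceil\quad(i\ge0).
\]
\end{lemma}
\begin{proof}
An integer is less than $\varepsilon L$ exactly when it is at most $R$. So $(k,j)$ covers $x$ if and only if $(x-k)t-js\in[-R,R]+pt\Zz$, which is the first claim. The size of $I_j$ is the number of multiples of $t$ among $W$ consecutive integers. The other claims follow from the definitions.
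\end{proof}

\subsubsection{First neutralisation and orbit covering under full}\label{app:full}
If $W=1$ then $S=s\Zz$, and if $W\ge s$ then $S=\Zz$. In this subsection we assume $1<W<s$. Each $m\in S$ then has a unique \emph{error} $e\in[-R,R]$ with $e\equiv mt\pmod s$. Each error occurs $g$ times in $S\cap[0,p)$. The residues $\pm1$ occur among $t,\ldots,(s-1)t$, so $a,b<s$ and $\delta_a,\delta_b\ge1$.

\begin{lemma}[Three gaps, after Slater]\label{lem:slater}
We have $\delta_a+\delta_b\ge W$. If $m\in S$ has error $e$, then
\[
\gamma(m)=\begin{cases}a&\text{if }e\le R-\delta_a,\\ a+b&\text{if }R-\delta_a<e<\delta_b-R,\\ b&\text{if }e\ge\delta_b-R.\end{cases}
\]
The three cases contain $W-\delta_a$, $\delta_a+\delta_b-W$ and $W-\delta_b$ errors respectively.
\end{lemma}
\begin{proof}
We have $(a-b)t\equiv\delta_a+\delta_b\pmod s$. Suppose $\delta_a+\delta_b<W$. Then $a>b$ contradicts the minimality of $a$, and $b>a$ contradicts that of $b$. The case $a=b$ contradicts $0<\delta_a+\delta_b<s$. This proves the first claim.

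Suppose that $m+r\in S$ has error $e+\delta$, where $1\le r<a+b$. Then $\delta\equiv rt\pmod s$ and $|\delta|<W$. If $\delta\ge0$, then $r\ge a$ by definition. Also $\delta\ge\delta_a$: otherwise $r>a$ and $-(r-a)t\equiv\delta_a-\delta\in[1,W)$, which forces $r-a\ge b$. Symmetrically, $\delta\le0$ implies $r\ge b$ and $\delta\le-\delta_b$.

A return before time $a+b$ therefore requires either $r\ge a$ and $e\le R-\delta_a$, or $r\ge b$ and $e\ge\delta_b-R$. These two ranges of $e$ are disjoint, and on them $r=a$ and $r=b$ respectively are returns. On the middle range we have $e+\delta_a>R$ and $e-\delta_b<-R$. Since $\delta_a,\delta_b\le2R$, this gives $|e+\delta_a-\delta_b|\le R$, so $a+b$ is a return.
\end{proof}

Taking $e=0$, and then taking the largest gap, gives \eqref{eq:gaps}. If $a\le b$, then $M_\rho/g$ equals $W$ for $\rho\le a$, equals $\delta_a$ for $a<\rho\le b$, and equals $\delta_a+\delta_b-W$ for $b<\rho\le a+b$. For narrow balls the minimum in the definition of $\Phi$ is $M_\rho$ (Lemma~\ref{lem:narrowlb}), and \eqref{eq:phi} follows.

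\begin{lemma}[Gaps for wide balls]\label{lem:widegaps}
If $t<W<s$, then $\Gamma=1+\lceil(s-W)/t\rceil\ge2$, and $\gamma(\beta_j)=\alpha_{j+1}-\beta_j\ge\Gamma-1$ for every $j$.
\end{lemma}
\begin{proof}
The blocks are nonempty and disjoint, and gaps inside a block equal $1$. The number $\alpha_{j+1}-\beta_j-1$ counts the multiples of $t$ among the $s-W$ integers strictly between $js+R$ and $(j+1)s-R$. It is the floor or the ceiling of $(s-W)/t$. The ceiling occurs because $js$ takes every residue modulo $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
Here $s=p$ and $t=q$. If $\No\le p/(KW)$, then $mq\equiv e\pmod p$ for some $1\le m\le p/(KW)$ and $|e|\le R$. There are at most $p/K$ such pairs $(m,e)$, and each determines $q$ modulo $p$.

Summing the gaps of Lemma~\ref{lem:slater} over one period gives $a\delta_b+b\delta_a=p$. If $\Gamma>Kp/W$, then $a$ or $b$ exceeds $Kp/(2W)$. Suppose that $b$ does. Then $\delta_a<2W/K\le W/2$, so $\delta_b>W/2$ and $a<2p/W$. There are at most $4p/K$ such pairs $(a,\delta_a)$, and each determines $q$ modulo $p$. The other case is symmetric.
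\end{proof}

\subsubsection{Orbit covering under batch}\label{app:batch}
Translating the whole corpus only enlarges later datasets, so we assume that T always does so. For a play $h_0,\ldots,h_{n-1}$, let
\[
\Sigma_k=\{0,h_k\}+\cdots+\{0,h_{n-1}\}\qquad(0\le k<n).
\]
Induction gives $D_n=\bigcup_{k<n}(kt+\Sigma_k)$. A \emph{run of length $\ell$} is a set $\{(k,j):0\le k<\ell\}$ with $j$ fixed. It covers $I_j+[0,\ell)$.

\begin{lemma}[Runs]\label{lem:runs}
The dataset $D_n$ is a union of runs of length at most $n$. For $1\le\ell\le n$, at most $2^{n+1-\ell}$ of these runs have length at least $\ell$. If $D_n$ covers $\Omega_E$, then $p<2^n(Q+1)$.
\end{lemma}
\begin{proof}
The sets $\Sigma_k$ decrease with $k$. So each $h\in\Sigma_0$ gives one run, whose length is at least $\ell$ exactly when $h\in\Sigma_{\ell-1}$. This set has at most $2^{n+1-\ell}$ elements. A run of length $\ell$ covers at most $Q-1+\ell$ orbit points. Summing over runs gives at most $2^n(Q-1)+2^{n+1}-2$ points.
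\end{proof}

\begin{lemma}[Lower bound, narrow balls]\label{lem:narrowlb}
Let $W\le t$. Then $\Phi=\max_{1\le\rho\le\Gamma}(\rho+\log M_\rho)$. If $D_n$ covers $\Omega_E$, then
\begin{equation}\label{eq:count}
M_\rho\le\sum_{i=1}^{\lfloor n/\rho\rfloor}2^{n+1-i\rho}\qquad(1\le\rho\le\Gamma).
\end{equation}
Consequently $\Nb>\Phi-2$.
\end{lemma}
\begin{proof}
Each block has at most one point, so $M_\rho\le q$. Also $M_\rho\le p\le L/W$. This gives the expression for $\Phi$.

Call $m+\rho-1$ a \emph{target} when $m\in S$ and $\gamma(m)\ge\rho$. There are $M_\rho$ targets modulo $p$, and distinct targets are at least $\rho$ apart. For any $m\in S$, the interval $[m,m+\rho-1)$ contains no target, since targets arising from smaller elements of $S$ are smaller than $m$.

A run of length $\ell$ covers either nothing or an interval $[m,m+\ell)$ with $m\in S$. It therefore covers at most $\lfloor\ell/\rho\rfloor$ targets. Summing over runs with Lemma~\ref{lem:runs} gives \eqref{eq:count}. Its right side is less than $2^{n+2-\rho}$, which gives the last claim.
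\end{proof}

\begin{lemma}[Sub-critical formula]\label{lem:subcrit}
If $W=1$, then $\Nb=\lceil\log(1+(2^s-1)\lceil g/2\rceil)\rceil<\Phi+1$.
\end{lemma}
\begin{proof}
Put
\[
c_n=\sum_{i=1}^{\lfloor n/s\rfloor}2^{n+1-is}=2\Bigl\lfloor\frac{2^n-1}{2^s-1}\Bigr\rfloor .
\]
Since $M_s=g$, covering requires $c_n\ge g$ by \eqref{eq:count}.

Conversely, T can shift orbit indices by any multiple of $s$, using $H_g$. It maintains an interval of indices $[n-\lambda_n,n)$ as its dataset, with $\lambda_0=0$. After absorbing query $n$, it shifts to the left by the largest multiple of $s$ not exceeding $\lambda_n+1$. The union is again an interval, and
\[
\lambda_{n+1}=\lambda_n+1+s\lfloor(\lambda_n+1)/s\rfloor .
\]
Thus $\lambda_n\equiv n\pmod s$, and $\lfloor\lambda_n/s\rfloor$ satisfies the same recursion $c_{n+1}=2(c_n+\mathbf 1_{s\mid n+1})$ as $c_n$. Hence $\lambda_n\ge sc_n$, and $c_n\ge g$ suffices.

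The condition $c_n\ge g$ is equivalent to $2^n\ge1+(2^s-1)\lceil g/2\rceil$. The right side is at most $2^sg=2^\Phi$.
\end{proof}

The next strategy saves its last moves for the longest gaps. Earlier seeds undergo those moves too, so the shorter gaps can reuse them.

\begin{lemma}[Nested doubling]\label{lem:nested}
If $1<W\le t$, then $\Nb<\Phi+3$.
\end{lemma}
\begin{proof}
Choose a multiple $u$ of $s$ with $u\equiv-1\pmod t$. Suppose $mt\equiv e\pmod s$ and $|e|\le R$. Then $mt-e-eu$ is divisible by both $s$ and $t$, so $mt-e\in eu+H_g$. The datum $kt+(mt-e)$ covers the index $m+k$. Therefore
\begin{equation}\label{eq:suff}
eu+H_g\subseteq\Sigma_k\quad\Longrightarrow\quad D_n\text{ covers }m+k .
\end{equation}
For integers $e_0$ and $w\ge1$, consider the following list of elements of $H_{\mathrm{train}}$:
\begin{enumerate}
\item[(i)] $2^ist$ for $0\le i<\lceil\log g\rceil$;
\item[(ii)] $e_0u$;
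\item[(iii)] $(\min\{2^{i+1},w\}-2^i)u$ for $0\le i<\lceil\log w\rceil$.
\end{enumerate}
The subset sums of (i), (ii) and the first $i$ entries of (iii) contain $eu+H_g$ for every $e\in[e_0,e_0+\min\{2^i,w\})$.

\smallskip\noindent\textbf{Saturation.} Take $e_0=-R$ and $w=s\le W$, and play the list. For every $m$, some $e\in[-R,-R+s)$ is congruent to $mt$. So \eqref{eq:suff} with $k=0$ shows that the orbit is covered. The list has length $\lceil\log g\rceil+1+\lceil\log s\rceil<\log p+3=\Phi+2$.

\smallskip\noindent\textbf{Intermediate regime.} Replacing $(e,u)$ by $(-e,-u)$ exchanges the roles of $a$ and $b$ in the construction, so assume $a\le b$. Take $e_0=R-\delta_a+1$ and $w=\delta_a$, and append
\begin{enumerate}
\item[(iv)] $-2^i\delta_au$ for $0\le i<\lceil\log(W/\delta_a)\rceil$.
\end{enumerate}
Define three gap lengths $\rho_i$, intervals $J_i$ and prefix lengths $n_i$ by
\[
\begin{array}{lll}
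\rho_1=a,&J_1=[-R,R],&n_1=n_2+\lceil\log(W/\delta_a)\rceil,\\
\rho_2=b,&J_2=[e_0,R],&n_2=\lceil\log g\rceil+1+\lceil\log\delta_a\rceil,\\
\rho_3=a+b,&J_3=[e_0,\delta_b-R),&n_3=\lceil\log g\rceil+1+\lceil\log|J_3|\rceil .
\end{array}
\]
Omit the third row if $J_3$ is empty. Note that $|J_3|=\delta_a+\delta_b-W<\delta_a=|J_2|$.

The subset sums of the first $n_i$ entries contain $J_iu+H_g$. For $i=2,3$ this was observed above. For $i=1$ it holds because each entry of (iv) doubles the interval of errors towards the left. Each $n_i$ involves at most three ceilings, so $n_i<\log(g|J_i|)+4$.

Let $n=\max_i(\rho_i-1+n_i)$. By \eqref{eq:phi}, $n<\Phi+3$. Let $h_{n-1},h_{n-2},\ldots$ be the entries of the list in order, and set any remaining moves to $0$.

Every orbit index has the form $m+k$ with $m\in S$ and $0\le k<\gamma(m)$. By Lemma~\ref{lem:slater}, there is an $i$ such that $\gamma(m)=\rho_i$ and the error of $m$ lies in $J_i$. Since $n-k\ge n_i$, we have $J_iu+H_g\subseteq\Sigma_k$. By \eqref{eq:suff}, the index $m+k$ is covered.
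\end{proof}

\begin{lemma}[Intermediate regime, wide balls]\label{lem:wideint}
If $t<W<s$, then $\Gamma+\log q-3<\Nb<\Gamma+\log q$. In particular, $\Phi-3<\Nb<\Phi+1$.
\end{lemma}
\begin{proof}
\textbf{Lower bound.} Take the targets $y_j=\alpha_{j+1}-1$. They increase strictly, and there are $q$ of them modulo $p$. A run of length $\ell$ covers an interval $[\alpha_j,\beta_j+\ell)$. The first target at or after $\alpha_j$ is $y_j$, and $y_j\ge\beta_j+\Gamma-2$ by Lemma~\ref{lem:widegaps}. So the run covers at most $(\ell-\Gamma+2)_+$ targets. By Lemma~\ref{lem:runs}, covering in $n$ rounds requires
\[
q\le\sum_{\ell=\Gamma-1}^{n}2^{n+1-\ell}<2^{n+3-\Gamma}.
\]

\noindent\textbf{Upper bound.} Starting in round $\Gamma-1$, play $s,2s,4s,\ldots$ for $\lceil\log q\rceil$ rounds. The resulting dataset contains all translates of the first $\Gamma$ queries, so it covers the orbit.

Finally, $M_{\Gamma-1}\ge q$ by Lemma~\ref{lem:widegaps}, and $L/W>q$. Hence $\Gamma-1+\log q\le\Phi\le\Gamma+\log q$.
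\end{proof}

\begin{lemma}[Saturation, wide balls]\label{lem:widesat}
If $W\ge s$ and $W>t$, then $\Phi=\log(2L/W)$ and $\Phi-3<\Nb<\Phi+1$.
\end{lemma}
\begin{proof}
Here $\Gamma=1$, $M_1=p$ and $L/W\le\min(p,q)$, which gives $\Phi$. Since $Q+1<3\omega$, Lemma~\ref{lem:runs} shows that covering requires $2^n>L/(3W)$. Hence $n>\Phi-3$.

For the upper bound, let $h=s\lfloor W/s\rfloor$, so that $W/2<h\le W$. Play $h,2h,4h,\ldots$ for $n=\lceil\Phi\rceil$ rounds. The dataset then contains $0,h,\ldots,(2^n-1)h$. The balls around these points cover at least $2^nh\ge L$ consecutive integers, and hence the whole grid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Lemmas~\ref{lem:narrowlb}--\ref{lem:nested} treat narrow balls, including the case $W=1$. Lemmas~\ref{lem:wideint} and~\ref{lem:widesat} treat wide balls.
\end{proof}

\subsubsection{Orbit covering under single}\label{app:single}
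The data that T can create in round $r$ are exactly the $(k,j)$ with $0\le k\le r$. Sorting by seed shows that a list of pairs $(k_i,j_i)$ can be assigned to distinct rounds below $n$ if and only if it satisfies the parking condition
\begin{equation}\label{eq:park}
\#\{i:k_i\ge k\}\le(n-k)_+\qquad\text{for all }k\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:single}(a)]
\textbf{Lower bound.} We have $|D_n|\le2n$, and each datum covers at most one orbit point. So $n\ge\lceil p/2\rceil$. Also $n\ge\Gamma$.

\smallskip\noindent\textbf{Upper bound.} Let $n=\max\{\lceil p/2\rceil,\Gamma\}\le p$. Absorption covers the indices $[0,n)$. By Lemma~\ref{lem:blocks}, T can cover an index $x$ in round $r$ whenever $S$ meets $[x-r,x]$. Let $m$ be the least element of $S$ with $m\ge n$. Since $p\in S$, we have $m\le p$.

Cover each $x\in[m,p)$ in round $x-m$. This is possible because $m\in S$.

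Cover each $x\in[n,m)$ in round $n-m+x$. This is possible because the predecessor of $m$ in $S$ lies in $[m-\Gamma,n)\subseteq[m-n,x]$.

The two groups use the rounds $[0,p-m)$ and $[2n-m,n)$. These are disjoint subsets of $[0,n)$, since $n\le m\le p\le2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(b)]
Every integer $n\ge\sigma$ satisfies the inequality that defines $\nu$, so $\nu\le\lceil\sigma\rceil$.

\smallskip\noindent\textbf{Lower bound.} Suppose that $n$ rounds suffice. We show that $\nu\le n+1$, and we may assume $n+1<\sigma$. Then the integers $kt+js$ with $0\le k<n$ and $0\le j<q$ are distinct elements of $[0,L)$. They are ordered first by $j$ and then by $k$.

List the data with $j\ge1$ in increasing order as $z_i=(k_i,j_i)$ for $1\le i\le m$. All of them were created by augmentation, so $m\le n$ and \eqref{eq:park} holds. Add the absorbed endpoints $z_0=(n-1,0)$ and $z_{m+1}=(0,q)=L$.

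The grid points strictly between $z_i+R$ and $z_{i+1}-R$ are uncovered, so none of them is a multiple of $t$. Hence $z_{i+1}-z_i<W+t$, that is,
\[
k_{i+1}-k_i+\sigma(j_{i+1}-j_i)<\omega+1\qquad(0\le i\le m).
\]
The $m+1$ increments $j_{i+1}-j_i$ sum to $q$. Let $c\ge1$ be the largest of them, so that $q\le c(n+1)$.

An increment equal to $c$ forces $k_i>c\sigma-\omega-1$, and therefore $k_i\ge\kappa:=\lfloor c\sigma-\omega\rfloor$. In particular $\kappa<n$. Counting $i=0$ separately, at most $1+n-\kappa$ indices $i\le m$ have $k_i\ge\kappa$. This follows from \eqref{eq:park} if $\kappa\ge0$, and from $m\le n$ otherwise. Thus
\[
q\le(c-1)(n+1)+(1+n-\kappa)<c(n+1)-c\sigma+\omega+1 .
\]
We have shown that $q-1+c(\sigma-n-1)<\omega$ and $\lceil(q-1)/(n+1)\rceil\le c$. Hence $\nu\le n+1$.

\smallskip\noindent\textbf{Upper bound.} Let $n=\nu$. Put $v_{-1}=n-1$ and $v_i=n+i(q-1)$ for $0\le i\le n$. Write $v_i=k_i+nj_i$ with $0\le k_i<n$, and let $z_i=k_it+j_is$. Then $z_{-1}=(n-1)t$ and $z_n=L$ are absorbed queries.

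Let $f=\gcd(q-1,n)$. The seeds $k_0,\ldots,k_{n-1}$ take each multiple of $f$ in $[0,n)$ exactly $f$ times. In increasing order, the seed in position $r\in[0,n)$ is therefore $f\lfloor r/f\rfloor\le r$. So T can create $z_0,\ldots,z_{n-1}$ in $n$ rounds.

We have $z_i/t=v_i+(\sigma-n)j_i$. Each step increases $v_i$ by at most $q-1$, and increases $j_i$ by an amount between $0$ and $\lceil(q-1)/n\rceil$. By the definition of $\nu$, it follows that $z_{i+1}-z_i\le t\omega=W$. Thus the sequence
\[
0,\ t,\ \ldots,\ (n-1)t,\ z_0,\ \ldots,\ z_n
\]
goes from $0$ to $L$ with no upward step larger than $W$. The balls around its terms cover the whole grid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(c)]
\textbf{Lower bound.} The absorbed queries cover at most $n+Q-1$ orbit points, and the created data cover at most $nQ$. So
\[
n\ge\Bigl\lceil\frac{p+1-Q}{Q+1}\Bigr\rceil=\Bigl\lfloor\frac{p+1}{Q+1}\Bigr\rfloor .
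\]

\noindent\textbf{Upper bound.} Put $P=\lfloor\omega\rfloor$, so that $1\le P<q$. Let $n=\lceil p/(P+1)\rceil$ and $n_0=\lfloor p/(P+1)\rfloor$. Absorption covers $[\alpha_0,\alpha_0+n+P-1)$.

Let $U=[\alpha_0+n_0,\alpha_0+p)$, and let $U_c$ be the set of elements of $U$ congruent to $c$ modulo $P$. Then $|U_c|\le\lceil(p-n_0)/P\rceil=n$. For every $c$, the intervals $[x,x+P)$ with $x\in U_c$ cover $[\alpha_0+n_0+P-1,\alpha_0+p)$, and hence the rest of the orbit.

For $x\in U_c$, choose $j$ with $\alpha_j\le x<\alpha_{j+1}$, and put $k(x)=x-\alpha_j$. By Lemma~\ref{lem:blocks}, $k(x)\le\lfloor\sigma\rfloor$ and the datum $(k(x),j)$ covers $[x,x+P)$. To verify \eqref{eq:park} for these data, it suffices to find $c$ such that
\begin{equation}\label{eq:early}
\#\{x\in U_c:k(x)<k\}\ge k\qquad(1\le k\le\lfloor\sigma\rfloor).
\end{equation}

Since $q\ge P+1$, we have $\alpha_{q-P}-\alpha_0\ge\lfloor(q-P)p/q\rfloor\ge n_0$. So for $k\le\lfloor\sigma\rfloor$, the $P$ intervals $[\alpha_j,\alpha_j+k)$ with $q-P\le j<q$ are disjoint subsets of $U$. Every element $x$ of $U_c$ in them has $k(x)<k$. Let $\mu(y)$ count the $j\in[q-P,q)$ with $\alpha_j\equiv y\pmod P$. The left side of \eqref{eq:early} is then at least
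\[
\mu(c)+\mu(c-1)+\cdots+\mu(c-k+1).
\]

We now use the cycle-lemma argument. Define $F$ on $\Zz$ by $F(0)=0$ and $F(y)-F(y-1)=\mu(y)-1$. Since $\mu$ sums to $P$ over a period, $F$ is periodic. Choose $c$ at which $F$ is maximal. The displayed sum then equals $k+F(c)-F(c-k)\ge k$, which proves \eqref{eq:early}.
\end{proof}

\subsubsection{Uniform covering laws}\label{app:laws}
\begin{proof}[Proof of Corollary~\ref{cor:laws}]
Both times are at least $\Gamma\ge1$. Counting data gives $\Ns\ge p/(2Q)$, and Lemma~\ref{lem:runs} gives $\Nb>\log(p/Q)-1$.

For the upper bounds, note that $\min(p,L/W)=p/\max(1,\omega)\le2p/Q$. Hence $\Phi\le\Gamma+\log(2p/Q)$, which settles the batch time. For the single time, cases (a) and (c) of Theorem~\ref{thm:single} give at most $\Gamma+\lceil p/Q\rceil$.

In case (b) with $W<s$, Lemma~\ref{lem:widegaps} gives $\sigma-\Gamma\le\omega$. So $n=\Gamma+q-1$ satisfies the inequality that defines $\nu$, and $q<L/W\le2p/Q$. In case (b) with $W\ge s$, take $h$ as in Lemma~\ref{lem:widesat}. Its first $\lceil2L/W\rceil\le\lceil4p/Q\rceil$ multiples cover the grid, and T can create one of them per round from the seed $0$.
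\end{proof}

\subsection{General groups: proofs}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Lower bounds.} Every dataset is contained in the full dataset of the same round. Also $|D_n|\le2n$ under single, and $|D_n|\le2^{n+1}-2$ under batch. A covering dataset has at least $\mathcal N$ points.

\smallskip\noindent\textbf{Upper bound, single.} For $\lambda\ge1$, repeated doubling covers a ball of radius $\lambda r$ by at most $(2\lambda)^d$ balls of radius $r$. So $\Omega_E$ is covered by at most $(4/\eta)^d\mathcal N$ balls of radius $\eta\varepsilon/2$. Pick an orbit point in each of these balls that meets $\Omega_E$. After absorbing $\Gamma$ queries, T can create a datum within $\varepsilon$ of each chosen point, one per round. These data cover $\Omega_E$ at radius $(1+\eta)\varepsilon$.

\smallskip\noindent\textbf{Upper bound, batch.} For $h\in H_{\mathrm{train}}$, let $\varphi(h)=\dist(hy,\Omega_E)$ with $y\in\Omega_E$. By right invariance, this does not depend on $y$. By left invariance,
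\[
\dist(hh'x_0,\Omega_E)\le\dist(h'x_0,y)+\dist(hy,\Omega_E)\qquad(y\in\Omega_E).
\]
Taking the infimum over $y$ gives $\varphi(hh')\le\varphi(h)+\varphi(h')$. Let $A=\{h\in H_{\mathrm{train}}:\varphi(h)<\varepsilon\}$.

Call a sequence $u_1,\ldots,u_m\in A$ \emph{separated} if its $2^m$ ordered subproducts, indexed by the subsets of $\{1,\ldots,m\}$, are pairwise at distance at least $\eta\varepsilon$. The empty sequence is separated. Let $C$ be the set of subproducts of a separated sequence.

By subadditivity, $Cx_0$ lies in $\mathcal N$ open balls of radius $(m+1)\varepsilon$. An open ball of radius $\eta\varepsilon/2$ contains at most one point of $Cx_0$. Hence
\[
2^m\le\mathcal N\,\bigl(4(m+1)/\eta\bigr)^d .
\]
The inequality $\log y\le y$ at $y=(m+1)/(2d)$ gives $d\log(m+1)\le d\log(2d)+(m+1)/2$. It follows that
\[
m\le2\log\mathcal N+2d\log(8d/\eta)+1 .
\]

Choose a separated sequence of maximal length, and let $h\in A$. Appending $h$ destroys separation. Both $C$ and $Ch$ are separated sets, so $\dist(ch,c')<\eta\varepsilon$ for some $c,c'\in C$. Thus every element of $A$ is at distance less than $\eta\varepsilon$ from $C^{-1}C$.

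After absorbing $\Gamma$ queries, T applies $u_m,\ldots,u_1,u_1^{-1},\ldots,u_m^{-1}$ to the whole corpus, in this order. The dataset $D_{\Gamma+2m}$ then contains $C^{-1}Cx_k$ for every $k<\Gamma$.

Let $y\in\Omega_E$. By the definition of $\Gamma$, we have $\dist(y,hx_k)<\varepsilon$ for some $k<\Gamma$ and $h\in H_{\mathrm{train}}$. This $h$ lies in $A$, so some point of $C^{-1}Cx_k$ is at distance less than $(1+\eta)\varepsilon$ from $y$.

Both strategies only need to recognize that $\Gamma$ queries have arrived, and this is determined by the queries already seen.
\end{proof}

\begin{remark}[The slack is necessary]\label{rem:slack}
On the Euclidean torus $\mathbb R^2/\Zz^2$, take $m\ge2$ and
\[
H_{\mathrm{train}}=\langle(1/m,0)\rangle,\qquad G_{\mathrm{eval}}=\langle(1/m,0),(0,1/2)\rangle,\qquad \varepsilon=\sqrt{1/4+1/m^2}.
\]
Let $x_n=(n/m,0)$. Then $\Gamma=1$ and $\mathcal N\le2$. However, each datum covers only one of the $m$ orbit points at height $1/2$. So $\Ns(\varepsilon)\ge m/2$ and $\Nb(\varepsilon)\ge\log m-1$. No upper bound in terms of $\Gamma$, $\mathcal N$ and $d$ alone can hold at $\eta=0$.
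\end{remark}

\end{document}
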